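# A Short Proof and a Correction of the Global Convergence Theorem for the Modulus-Based Shamanskii-Like Levenberg–Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ding, Fang, Wang, and Sheng stated a global convergence theorem for a modulus-based Shamanskii-like Levenberg–Marquardt method for nonlinear complementarity problems. That theorem is false as stated. This paper gives a short proof of its conclusion for bounded runs in which the merit function is strictly differentiable at every accumulation point. The original argument uses stronger conditions without assuming them. For uniform P-mappings, boundedness is automatic and the differentiability condition is also necessary, so the proof covers every run for which the conclusion is true. Two counterexamples are given. The second shows that, for each fixed choice of parameters, the method fails from some starting point on a three-dimensional linear problem with a P-matrix. Adding a coordinate search restores convergence from every starting point for uniform P-mappings.

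**Index Terms**—Armijo line search, counterexample, global convergence, Levenberg–Marquardt method, nonlinear complementarity problem.

## I. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a point $z$ with

$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0. \tag{1}$$

Substituting $z=x+|x|$, with the absolute value taken componentwise, turns (1) into

$$H(x):=F(x+|x|)+x-|x|=0. \tag{2}$$

The associated merit function is $f=\frac12\|H\|^2$.

Bai [1] used this substitution for linear problems, and Huang and Ma [2] combined it with a Levenberg–Marquardt (LM) method. For smooth equations, Fan [3] introduced a Shamanskii-like LM method that reuses one Jacobian for several steps. Zhou [4] and Chen and Ma [5] globalized multi-step LM methods with non-monotone line searches of the type due to Li and Fukushima [6].

Ding, Fang, Wang, and Sheng [7] applied the method of [5] to (2) and called the result the NSLM algorithm. Their main result [7, Theorem 2] assumes that $H$ is semismooth and that the initial level set of $f$ is bounded. It asserts that the algorithm either stops or satisfies

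$$\lim_{k\to\infty}\ \max_{V\in\partial H(x_k)}\|V^TH(x_k)\|=0. \tag{3}$$

**This statement is false, so it cannot be proved at its printed strength.** The following results are proved in its place.

1) The limit (3) holds if the iterates are bounded and $f$ is strictly differentiable at their accumulation points (Theorem 1). This is true for all parameter values and all choices of generalized Jacobians.
2) If $F$ is a uniform P-mapping, the differentiability condition is necessary and sufficient for (3) (Corollary 1). For such $F$, it can be dropped when a coordinate search is added to the algorithm (Theorem 2).
3) Under the printed hypotheses, one problem defeats every choice of parameters (Example 1). Under the additional uniform P assumption, every choice of parameters is defeated by some problem (Theorem 3).

The proof of Theorem 1 rests on one product estimate and one use of the mean value theorem. It needs none of the lemmas of [7], no semismoothness estimates, and no explicit lower bounds on the step length.

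Its ideas are classical. The product estimate refines the level-set bound of Li and Fukushima [6], and passing to the limit in the last rejected step is the usual argument for the Armijo rule [8, Proposition 1.2.1]. The safeguard in Theorem 2 is compass search [9], and Ferris and Ralph [10] earlier used searches along coordinate rays for the normal-map form of the NCP.

Related failures are known for the reformulation by the minimum function. Ben Gharbia and Gilbert [11] showed that the undamped Newton method can cycle for P-matrices of order three. Dussault, Frappier, and Gilbert [12] modified the Newton direction because it need not be a descent direction for the merit function. The author knows of no earlier correction or alternative proof of the theorem in [7].

Section II collects the tools, and Section III states the algorithm. Section IV proves convergence, Section V gives the counterexamples, and Section VI concludes.

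## II. PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $e_i$ is the $i$th unit vector, and $\partial$ is Clarke's generalized derivative. With $z=x+|x|$,

$$\partial H(x)=\{F'(z)(I+D)+I-D\}, \tag{4}$$

where $D$ ranges over the diagonal matrices with $D_{ii}=\operatorname{sign}x_i$ if $x_i\ne0$ and $D_{ii}\in[-1,1]$ if $x_i=0$. Indeed, wherever $H$ is differentiable, the $i$th column of its Jacobian is $2F'(z)e_i$ if $x_i\ge0$ and $2e_i$ if $x_i<0$. Each extreme choice of $D$ is obtained as a limit from an adjacent open orthant, and taking the convex hull gives (4). In particular, $\partial H$ is locally bounded and has a closed graph.

The chain rule [13, Theorem 2.6.6] gives

$$\partial f(x)=\{V^TH(x):V\in\partial H(x)\}. \tag{5}$$

*Definition 1:* The function $f$ is *strictly differentiable* at $x$ if $\partial f(x)$ has exactly one element.

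This agrees with the usual definition [13, Proposition 2.2.4]. By (4) and (5), it holds when $x$ has no zero component, and also when $H(x)=0$.

*Definition 2:* A matrix $M$ is a *P-matrix* if $\max_i p_i(Mp)_i>0$ for every $p\neq0$. The mapping $F$ is a *uniform P-mapping* if there is $\gamma>0$ such that

$$\max_i\,(z_i-z_i')(F_i(z)-F_i(z'))\ge\gamma\|z-z'\|^2\quad\text{for all }z,z'.$$

By compactness of the unit sphere, $F(z)=Mz+q$ is a uniform P-mapping whenever $M$ is a P-matrix.

*Lemma 1:* [13, Propositions 2.1.2 and 2.1.5, Theorem 2.3.7] Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz.

1) The mapping $\partial f$ is locally bounded and has a closed graph. Thus, if $\partial f(x)=\{g\}$, $u_k\to x$, and $g_k\in\partial f(u_k)$, then $g_k\to g$.
2) For any $x,x'$, there are a point $u$ on the segment joining them and $g\in\partial f(u)$ such that $f(x')-f(x)=g^T(x'-x)$.

The next lemma records two standard facts. It is not needed for Theorem 1.

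*Lemma 2:* If $F$ is a uniform P-mapping, then all level sets of $f$ are bounded, and every $V\in\partial H(x)$ is nonsingular.

*Proof.* Put $z=|x|+x$ and $w=|x|-x$, so that $z_iw_i=0$ and $H(x)=F(z)-w$. Definition 2 with $z'=0$ gives

$$\gamma\|z\|^2\le\max_i z_i\,(H(x)-F(0))_i\le\|z\|\,\|H(x)-F(0)\|.$$

A bound on $H(x)$ therefore bounds $z$, then $w=F(z)-H(x)$, and then $x=(z-w)/2$.

Difference quotients in Definition 2 show that $F'(z)$ is a P-matrix. Let $Vu=0$ with $V$ as in (4), and put $p=(I+D)u$. Then $p_i(F'(z)p)_i=-(1-D_{ii}^2)u_i^2\le0$ for all $i$, so $p=0$. Hence $(I-D)u=0$ as well, and $u=0$. $\square$

## III. NSLM METHOD

In [7], problem (1) is taken to be solvable, and two assumptions are introduced.

*Assumption 1:* $F$ is a uniform P-mapping.

*Assumption 2:* $H$ is semismooth, and $L(x_0)=\{x:f(x)\le f(x_0)\}$ is bounded.

The theorem in [7] lists only Assumption 2, although lemmas used in its proof invoke Assumption 1. The wording of Assumption 1 there also mentions uniform continuity of $F$ and the P-property of $F'$ at stationary points. Neither is assumed in Section IV, and both hold in Theorem 3.

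Write $H_k=H(x_k)$.

**Algorithm NSLM**

**Input** A point $x_0$, an integer $r\ge1$, constants $\mu,\lambda,\xi_0,\xi_1>0$, $\rho,v\in(0,1)$, $\delta\in[1,2]$, and numbers $\omega_k>0$ with $\Omega:=\sum_k\omega_k<\infty$.

**Step 1** Set $k=0$.

**Step 2** Choose $V_k\in\partial H(x_k)$, and stop if $V_k^TH_k=0$. Put $t_k=\mu\|H_k\|^\delta$ and $x_{k,0}=x_k$. For $0\le i<r$, compute

$$d_{k,i}=-(V_k^TV_k+t_kI)^{-1}V_k^TH(x_{k,i}),\qquad x_{k,i+1}=x_{k,i}+d_{k,i}. \tag{6}$$

Put $s_k=\sum_{i<r}d_{k,i}$.

**Step 3** If $\|H(x_k+s_k)\|\le\rho\|H_k\|$, put $\alpha_k=1$ and go to Step 5.

**Step 4** If $H_k^TV_ks_k>-\lambda$, replace $s_k$ by $d_{k,0}$. Let $\alpha_k$ be the largest $\alpha\in\{1,v,v^2,\dots\}$ with

$$\|H(x_k+\alpha s_k)\|^2\le(1+\omega_k)\|H_k\|^2-\alpha^2\big(\xi_0\|s_k\|^2+\xi_1\|H_k\|^2\big). \tag{7}$$

**Step 5** Put $x_{k+1}=x_k+\alpha_ks_k$, increase $k$ by one, and return to Step 2.

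The search in Step 4 is finite because $H$ is continuous and $\omega_k\|H_k\|^2>0$. The listing in [7] prints $F_k$ for $H_k$ in Step 2 and $x_{k,i}$ for $x_k+s_k$ in Step 3. The version above is the one used in its convergence analysis.

## IV. GLOBAL CONVERGENCE

*Theorem 1:* Suppose the NSLM algorithm generates an infinite bounded sequence $\{x_k\}$, and $f$ is strictly differentiable at each of its accumulation points. Then (3) holds.

*Proof.* Let $c=\min\{\xi_1,1-\rho^2\}$. Steps 3 and 4 both give $\|H_{k+1}\|^2\le(1+\omega_k-c\alpha_k^2)\|H_k\|^2$. Since $1+u\le e^u$,

$$\|H_m\|^2\le\|H_k\|^2\exp\Big(\Omega-c\sum_{j=k}^{m-1}\alpha_j^2\Big)\qquad(m\ge k). \tag{8}$$

Hence $H_k\to0$ or $\alpha_k\to0$.

Suppose (3) fails. By boundedness and Lemma 1(1), some subsequence converges to a point $x^*$ with $\partial f(x^*)=\{g\}$ and $g\ne0$. Then $H(x^*)\ne0$ by (5), so $\alpha_k\to0$. From now on, $k$ runs through this subsequence, and $g_k:=V_k^TH_k\to g$.

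The $V_k$ are bounded and $t_k\to\mu\|H(x^*)\|^\delta>0$. Thus the eigenvalues of $V_k^TV_k+t_kI$ lie in a fixed interval $[b_1,b_2]\subset(0,\infty)$. Induction on $i$ in (6) shows that the $d_{k,i}$, and hence the $s_k$, are bounded. For large $k$ we have $\alpha_k<1$, so Step 4 is executed. Either choice of $s_k$ there satisfies

$$g_k^Ts_k\le-\min\{\lambda,\ \|g_k\|^2/b_2\}. \tag{9}$$

The preceding trial length $a_k=\alpha_k/v$ violates (7). By Lemma 1(2), there is a generalized gradient $\hat g_k$ of $f$ at a point between $x_k$ and $x_k+a_ks_k$ such that

$$\hat g_k^Ts_k=\frac{f(x_k+a_ks_k)-f(x_k)}{a_k}>-\frac{a_k}{2}\big(\xi_0\|s_k\|^2+\xi_1\|H_k\|^2\big)\longrightarrow0 .$$

These intermediate points tend to $x^*$, so $\hat g_k\to g$ by Lemma 1(1). Therefore $\liminf g_k^Ts_k\ge0$, which contradicts (9). $\square$

*Remark 1:* Only the local Lipschitz continuity of $H$ was used. Theorem 1 therefore also covers every bounded run on a continuously differentiable system.

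*Remark 2:* The argument in [7] uses more than the hypotheses of Theorem 1. It treats all iterates as lying in the compact set $L(x_0)$. It also relies on [7, Lemma 5], which, taken with zero increment, says that $\partial H$ is single-valued on $L(x_0)$. Together these properties imply both hypotheses of Theorem 1. That lemma does not follow from Assumption 1, however: for $F(z)=2z$, one has $0\in L(x_0)$ and $\partial H(0)=[2,4]$.

Under Assumption 1, no weaker hypothesis on the run is possible.

*Corollary 1:* Let Assumption 1 hold. If the NSLM algorithm stops, it stops at a zero of $H$. Otherwise $\{x_k\}$ is bounded, and the following are equivalent:

1) $f$ is strictly differentiable at every accumulation point of $\{x_k\}$;
2) the limit (3) holds;
3) $V_k^TH_k\to0$;
4) $H_k\to0$.

*Proof.* The first two claims follow from Lemma 2 and (8), which holds for every run. Theorem 1 gives 1)⇒2), and 2)⇒3) is immediate.

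Assume 3), and let $x^*$ be an accumulation point. Along a subsequence, $x_k\to x^*$ and $V_k\to V\in\partial H(x^*)$. Then $V^TH(x^*)=0$, so $H(x^*)=0$ by Lemma 2. Boundedness now gives 4).

Finally, 4) and (5) give $\partial f(x^*)=\{0\}$ at every accumulation point, which implies 1). $\square$

The condition on accumulation points disappears if the update in Step 5 is replaced by the following one. It adds no work when $\alpha_k=1$.

**Step 5′** Let $x_{k+1}$ minimize $f$ over the finite set consisting of $x_k+\alpha_ks_k$ and the points $x_k\pm v^je_i$ with $1\le i\le n$, $j\in\{0,1,\dots\}$, and $v^j>\alpha_k$.

*Theorem 2:* Let Assumption 1 hold. For every starting point and all parameter values, the algorithm with Step 5′ either stops at a zero of $H$, or satisfies $H_k\to0$ and (3).

*Proof.* Estimate (8) remains valid. By Lemma 2, the iterates are bounded, and the algorithm can stop only at a zero of $H$. For an infinite run it suffices to prove $H_k\to0$, because $\partial H$ is locally bounded.

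Suppose $H_k\not\to0$. Then (8) gives $\alpha_k\to0$ and $f^*:=\liminf f(x_k)>0$. Choose a subsequence with $x_k\to x^*$ and $f(x^*)=f^*$. For fixed $i,j$ and large $k$, Step 5′ gives $f(x_{k+1})\le f(x_k\pm v^je_i)$. Hence

$$f(x^*)\le f(x^*\pm v^je_i).$$

Letting $j\to\infty$ shows that the $i$th left partial derivative of $f$ at $x^*$ is nonpositive and the right one is nonnegative.

In (4), the $i$th component of $V^TH(x^*)$ depends only on $D_{ii}$, and it takes every value between these two derivatives. So $D$ can be chosen with $V^TH(x^*)=0$. Lemma 2 gives $f^*=0$, a contradiction. $\square$

## V. COUNTEREXAMPLES

In this section, $V_k$ is given by (4) with $D_{ii}=0$ at zero components, as in the experiments of [7]. In both constructions $\|V_k^TH_k\|$ stays bounded away from zero. They therefore also refute the weaker form of (3) that involves only the selected matrices. Write $a^\pm=\max\{\pm a,0\}$.

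*Example 1:* Let $F(z)=(-1-2z_1+z_2,\ 1-z_2)^T$. Then $z=(0,1)^T$ solves (1), and

$$H(a,b)=\big(-1-4a^+-2a^-+2b^+,\ \ 1-2|b|\big)^T.$$

This mapping is piecewise affine, hence semismooth. A bound on $H$ bounds $b$ and then $a$, so Assumption 2 holds.

On the line $b=-\frac12$, we have $H=(h,0)^T$ with $h\le-1$, and the selected matrix is $\operatorname{diag}(\nu,2)$ with $\nu\in\{-4,-1,2\}$. If $x_0$ lies on this line, all the steps (6) are parallel to it. Thus $\|V_k^TH_k\|\ge1$ for every $k$, whatever the parameters are. This disproves [7, Theorem 2].

Adding Assumption 1 does not rescue the statement.

*Theorem 3:* Fix any admissible parameters of the NSLM algorithm. There are a P-matrix $M\in\mathbb R^{3\times3}$, a vector $q$, and a point $x_0$ with the following properties. For $F(z)=Mz+q$, problem (1) is solvable and Assumptions 1 and 2 hold, but the algorithm never stops and $\inf_k\|V_k^TH_k\|>0$.

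*Proof.* The plan is to find a linear function that Step 4 never decreases and that, together with (8), keeps the iterates away from the solution. Put

$$R=\sqrt2\,e^{\Omega/2},\quad A=2(R+1),\quad B=2(A+2)R,\quad K=8R(A+2+4R^2B).$$

For $\sigma>0$ and $\varepsilon\in(0,1]$, to be chosen in that order, let

$$M=\begin{pmatrix}1&0&0\\K&\varepsilon&-(A+1)\varepsilon\\0&0&\varepsilon\end{pmatrix},\qquad q=\begin{pmatrix}-\sigma\\A\sigma\\0\end{pmatrix},\qquad x_0=\frac{\sigma}{2\varepsilon}\begin{pmatrix}0\\1\\1\end{pmatrix}.$$

For $p\ne0$, the first nonzero component in the order $1,3,2$ satisfies $p_i(Mp)_i>0$. So $M$ is a P-matrix and Assumption 1 holds. Assumption 2 follows from Lemma 2 and the fact that $H$ is piecewise affine. The point $(\sigma,0,0)^T$ solves (1).

Use the coordinates $y=2x$, and write $h=H(x)$. Then $h_1=y_1-\sigma$ everywhere. Where $y_2,y_3>0$,

$$h_2=Ky_1^++\varepsilon(y_2-y_3)+A(\sigma-\varepsilon y_3),\qquad h_3=\varepsilon y_3. \tag{10}$$

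At such points the selected matrix is $2J$, where $J$ is $M$ with the entry $K$ replaced by $\kappa$. Here $\kappa=0$, $K/2$, or $K$ according as $y_1$ is negative, zero, or positive.

Since $H_0=(-\sigma,0,\sigma)^T$, estimate (8) gives $\|H_k\|\le R\sigma$ for every iterate. It suffices to show that all iterates lie in

$$T=\{x:\ y_2>0,\ \ \varepsilon y_3\ge\sigma/2,\ \ \|h\|\le R\sigma\}.$$

Indeed, on $T$ we have $\|h\|\ge\sigma/2$, and $J$ is one of three nonsingular matrices.

For $x_k\in T$, the number $\tau=t_k/4$ lies in $[\tau_-,\tau_+]$, where

$$\tau_-=\tfrac{\mu}{4}(\sigma/2)^\delta,\qquad \tau_+=\tfrac{\mu}{4}(R\sigma)^\delta\le4R^2\tau_- .$$

Formula (6) becomes $2d_{k,i}=-SH(x_{k,i})$ with $S=(J^TJ+\tau I)^{-1}J^T$.

*(a) On $T$, Step 4 always uses $d_{k,0}$.* Let $\Lambda=1+\max_{0\le\varepsilon\le1}\|M\|$. This bounds $\|J\|$ and the Lipschitz constant of $y\mapsto h$. Put $C=R\sum_{i<r}(1+\Lambda)^i$, and fix $\sigma$ so small that $\tau_+\le1$ and $\Lambda RC\sigma^2<\lambda$.

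At $\varepsilon=0$, we have $\|S\|=\sqrt{1+\kappa^2}/(1+\tau+\kappa^2)<1$. Hence, for small $\varepsilon$, $\|S\|\le1$ for all three values of $\kappa$ and all $\tau\in[\tau_-,\tau_+]$. For $x_k\in T$, induction gives $\|2d_{k,i}\|\le\|H(x_{k,i})\|\le(1+\Lambda)^iR\sigma$. Therefore

$$\|2x_{k+1}-2x_k\|\le C\sigma,\qquad \Big|H_k^TV_k\sum_{i<r}d_{k,i}\Big|\le\Lambda RC\sigma^2<\lambda. \tag{11}$$

The second inequality proves (a).

*(b) On $T$, the direction $d_{k,0}$ increases a fixed linear function.* Let

$$\ell(y)=y_2-y_3+\varepsilon\Gamma y_1,\qquad\Gamma=B/\tau_-,$$

so that $B\le\Gamma\tau\le4R^2B$. Put $p=-Sh$ and $w=h+Jp$. The last two rows of the identity $\tau p=-J^Tw$ give

$$\frac{\tau}{\varepsilon}\,\ell(p)=E:=w_3-(A+2)w_2+\Gamma\tau p_1 .$$

For each $\kappa$, regard $E$ as a function of independent variables $(\varepsilon,\tau,h)$. It is continuous up to $\varepsilon=0$. The pairs $(\tau,h)$ arising on $T$ lie in the compact set given by

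$$\tau_-\le\tau\le\tau_+,\qquad\|h\|\le R\sigma,\qquad h_3\ge\sigma/2,$$

together with $h_1\le-\sigma$ when $\kappa=0$. This set does not depend on $\varepsilon$. At $\varepsilon=0$,

$$w_3=h_3,\qquad p_1=-\frac{h_1+\kappa h_2}{1+\tau+\kappa^2},\qquad w_2=\frac{(1+\tau)h_2-\kappa h_1}{1+\tau+\kappa^2}.$$

If $\kappa=0$, then $p_1\ge\sigma/2$ and $w_2\le R\sigma$, so

$$E\ge\frac\sigma2-(A+2)R\sigma+\frac{B\sigma}2=\frac\sigma2 .$$

Now let $\kappa\ge K/2$. Since $\tau\le1$, we have $\kappa^2((1+\tau)^2+\kappa^2)\le(1+\tau+\kappa^2)^2$. The Cauchy–Schwarz inequality then gives $|p_1|,|w_2|\le R\sigma/\kappa$, so

$$E\ge\frac\sigma2-(A+2+4R^2B)\frac{2R\sigma}K=\frac\sigma4 .$$

By uniform continuity, $E>0$ on these compact sets for all small $\varepsilon$. Thus $\ell(2d_{k,0})>0$ whenever $x_k\in T$.

*(c) The iterates remain in $T$.* Put

$$N=\frac{\log(2R)}{\log(1/\rho)},\qquad\Delta=2(N+1)C\sigma+(R+1)\sigma .$$

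Fix $\varepsilon$ small enough for (a) and (b), and such that $\varepsilon\Gamma\le1$ and $\varepsilon(C\sigma+\Delta)<\sigma/2$. Clearly $x_0\in T$ and $\ell(2x_0)=0$.

Suppose $x_0,\dots,x_k\in T$. Then the algorithm does not stop at $x_k$. If $m$ of the iterations $0,\dots,k-1$ were accepted in Step 3, then $\sigma/2\le\|H_k\|\le\rho^mR\sigma$, so $m\le N$. Thus at most $N+1$ of the iterations $0,\dots,k$ are accepted in Step 3. By (11), each of these lowers $\ell$ by at most $2C\sigma$. By (a) and (b), the others do not lower $\ell$.

Consequently $y=2x_{k+1}$ satisfies $\ell(y)\ge-2(N+1)C\sigma$. Since $y_1=h_1+\sigma\le(R+1)\sigma$, it follows that

$$y_2-y_3\ge-\Delta .$$

By (11), $y_3\ge\sigma/(2\varepsilon)-C\sigma>\Delta$. Hence $y_2,y_3>0$, and (10) gives

$$R\sigma\ge h_2\ge-\varepsilon\Delta+A(\sigma-\varepsilon y_3)\ge-\sigma+A(\sigma-\varepsilon y_3).$$

As $A=2(R+1)$, this yields $\varepsilon y_3\ge\sigma/2$. So $x_{k+1}\in T$, which completes the induction. $\square$

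## VI. CONCLUSIONS

The convergence theorem of [7] needs an additional hypothesis. For bounded runs, strict differentiability of the merit function at the accumulation points is enough, and the proof reduces to (8) and the mean value theorem. For uniform P-mappings this condition is exact, it can fail, and a coordinate search makes it unnecessary.

The problem in Theorem 3 depends on the parameters. This paper does not decide whether, under Assumption 1, the parameters of the unmodified algorithm can always be tuned to a given $F$ and $x_0$ so that (3) holds. Under Assumption 2 alone, Example 1 shows that they cannot.
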